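# The Price of Martingale Dependence in Empirical Bernstein Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, the multiplier bootstrap radius controls the error of the sample mean in every norm. We ask how much this radius must be inflated when the observations only share a conditional mean and any estimator is allowed. For $d\times d$ symmetric matrices in the spectral norm, the factor is $\Theta(\sqrt{\log d})$. Thus no estimator removes the logarithm from the martingale inequality of Wang and Ramdas, even for noise that needs no logarithm under independence. For the maximum of $N$ coordinates, the factor is $\Theta(\log\log N)$, while the sample mean pays at least order $\sqrt{\log N}$. The optimal order is attained by a new, fully empirical inequality, which also gives a factor $O(\log D)$ in every $D$-dimensional norm.

## 1 Introduction

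We study whether the mean of bounded observations is harder to estimate under martingale dependence than under independence. We begin by explaining why existing inequalities leave this open.

### 1.1 Background: Empirical Bounds With and Without Independence

Call an adapted sequence *martingale-dependent* if $\mathbb E[X_i\mid\mathcal F_{i-1}]=\mu$ for one deterministic $\mu$. For scalars, this weaker assumption appears to cost nothing. The empirical Bernstein (EB) inequality of Maurer and Pontil (2009) has martingale counterparts with an equally good leading term (Howard et al., 2021; Waudby-Smith and Ramdas, 2024).

Wang and Ramdas (2025) found the same agreement for symmetric matrices with variance $V$. They proved one EB inequality under independence and one under martingale dependence. Both have leading term

$$\sqrt{2\|V\|\log(d/\alpha)/n}.\tag{1}$$

However, (1) is often too large by a factor $\sqrt{\log d}$ for independent, noncommuting matrices (Bandeira et al., 2023; Brailovskaya and van Handel, 2024). Agreement with (1) therefore does not show that dependence is free.

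A benchmark without this slack is the multiplier bootstrap radius

$$\widehat G_n=\frac1n\,\mathbb E_g\Big\|\sum_{i=1}^n g_i(X_i-\overline X_n)\Big\|,$$

where the $g_i$ are independent standard normals and the data are held fixed. For independent observations and $n\ge16$, symmetrization gives $\mathbb E\|\overline X_n-\mu\|\le6\,\mathbb E\widehat G_n$ in every norm. For bounded i.i.d. observations in finite dimension, $\widehat G_n$ is asymptotically equal to the expected error.

Define the *price* $\kappa(\mathcal X)$ of a finite-dimensional normed space $\mathcal X$ as the infimum of all $\kappa$ for which there are estimators $\widehat\mu_n$ and a number $B$ with

$$\mathbb P\big(\|\widehat\mu_n-\mu\|>\kappa\,\widehat G_n+B/n\big)\le1/4\tag{2}$$

for every $n$ and every martingale-dependent sequence in the unit ball. The number $B$ may depend on $\mathcal X$, so the price concerns the first-order term only.

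### 1.2 Our Contributions: The Order of the Price

Our first result shows that dependence is not free for matrices.

**Proposition 1.1** (Theorem 3.2 and Corollary 3.3, shortened). *For $d\times d$ symmetric matrices in the spectral norm, the price is $\Theta(\sqrt{\log d})$. The lower bound holds even when the conditional variance is constant and known.*

A martingale with a large sum would not suffice to prove this, because other estimators can be far better than the sample mean. Our second result shows how much better.

**Proposition 1.2** (Theorem 4.1, Corollary 4.2 and Theorem 4.3, shortened). *For $\mathbb R^N$ with the maximum norm, the price is $\Theta(\log\log N)$. For every normed space of dimension $D$, it is $O(\log D)$.*

The sample mean pays at least order $\sqrt{\log N}$ in the first case, and can pay order $D^{1/6}$ in the second (Appendix B).

The two propositions also show that the price is $\log\log d$ for diagonal matrices and $\sqrt{\log d}$ for general ones. Noncommutativity, which improves concentration under independence, makes dependence more costly.

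We know of no earlier determination of either price. Related inequalities are discussed in Section 5.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$. We write $\mathcal S_d$ for the real symmetric $d\times d$ matrices with the spectral norm, and $\preceq$ for the Loewner order.

A GOE matrix $Z$ on a $p$-dimensional subspace has density proportional to $\exp(-\operatorname{tr}Z^2/4)$ and is extended by zero on the orthogonal complement. On the subspace, $\mathbb EZ^2=(p+1)I$.

**Gaussian facts.** The expected norm of a centered Gaussian vector increases with its covariance. The scatter $\sum_i(X_i-x)^{\otimes2}$ is smallest at $x=\overline X_n$. Hence $n\widehat G_n$ is nondecreasing in $n$, and

$$n\widehat G_n\le\mathbb E_g\Big\|\sum_i g_i(X_i-x)\Big\|\quad\text{for every }x.\tag{3}$$

We also use the following results.

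- **(F1)** If $k$ centered jointly Gaussian variables are $s$-separated in $L^2$, their expected maximum is at least $cs\sqrt{\log k}$ (Sudakov's inequality; see Talagrand, 2014).
- **(F2)** A GOE matrix satisfies $\mathbb P(\|Z\|>2\sqrt p+t)\le2e^{-t^2/4}$ (Davidson and Szarek, 2001).
- **(F3)** If $G\in\mathcal S_d$ has independent $N(0,b_{ij}^2)$ entries for $i\le j$, then $\mathbb E\|G\|\lesssim\max_i(\sum_jb_{ij}^2)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log d}$ (Bandeira and van Handel, 2016).
- **(F4)** Let $\lambda$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge3$. Any law $\nu$ on that sphere has a coupling with $\lambda$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\lambda)/(k-2)$ (Otto and Villani, 2000).

**A self-tuned EB inequality.** Our upper bounds start from the following two-sided special case of Wang and Ramdas (2025, Theorem 4.2).

**Lemma 2.1.** *Let $Y_i\in\mathcal S_d$ be martingale-dependent with mean $M$, and let $\widehat Y_i$ be predictable with $\|Y_i-\widehat Y_i\|\le1$. Fix $s>0$ and a time interval $I$, and let $\gamma\in(0,1/2]$ be determined before $I$. With probability at least $1-2de^{-s}$,*

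$$\|\overline Y_I-M\|\le\frac{s+\gamma^2\|\sum_{i\in I}(Y_i-\widehat Y_i)^2\|}{\gamma|I|}.$$

Optimizing $\gamma$ over a grid would introduce a factor $\sqrt{\log\log n}$, which (2) does not allow. The next lemma, proved in Appendix A.2, avoids this by selecting the interval instead.

**Lemma 2.2.** *Let $Y_1,\dots,Y_m$ be martingale-dependent with mean $M$ and lie in a fixed subset of $\mathcal S_d$ of diameter at most $1$. Put $Q=\|\sum_i(Y_i-\overline Y_m)^2\|$. For every $t\ge1$ there is an estimator $\widehat M$ such that, with probability at least $1-2de^{-t}$,*

$$\|\widehat M-M\|\le80\,(\sqrt{tQ}+t)/m.$$

## 3 First Result: The Spectral Norm

A rank-one signal can be hidden by GOE noise of comparable norm (see Perry et al., 2018). This hides a mean $\theta vv^{\mathsf T}$ for one stretch of time. To hide it for $\log d$ stretches, we restart the problem in a subspace on which the data already collected say almost nothing about $v$.

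**Lemma 3.1.** *Let $p$ be even and larger than a universal constant, and let $0<\beta\le1/50$. Let $v$ be uniform on the unit sphere of $\mathbb R^p$, and let $Y=\beta vv^{\mathsf T}+Z/\sqrt p$ with $Z$ an independent GOE matrix. There is an orthogonally equivariant randomized rule that maps $(v,Y)$ to a subspace $W\ni v$ of dimension $p/2$, such that the conditional mutual information satisfies*

$$I(v;Y\mid W)\le1.$$

The proof is in Appendix A.3. It uses a property of Gaussian directions that also underlies the representation of ellipsoids as generalized intersection bodies (Grinberg and Zhang, 1999).

**Theorem 3.2** (No estimator removes the logarithm). *Let $d\ge C$, $n\ge(\log d)^3$ and $0<\sigma\le c\,(1+d^{-1/2}\log n)^{-1/2}$. For every estimator $\widehat M$, there is a martingale-dependent sequence in the unit ball of $\mathcal S_d$, with mean $M$ and*

$$\mathbb E[(X_i-M)^2\mid\mathcal F_{i-1}]=\sigma^2I,$$

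*such that, with probability at least $1/2$,*

$$\|\widehat M-M\|\ge c\,\sigma\sqrt{\frac{\log d}{n}}\qquad\text{and}\qquad\widehat G_n\le\frac{C\sigma}{\sqrt n}.$$

*Proof sketch.* Split time into $r\asymp\log d$ phases. In each phase, hide $\theta vv^{\mathsf T}$ by GOE noise on the current subspace, then halve that subspace using Lemma 3.1. Since a phase has only $n/r$ observations, we may take $\theta\asymp\sigma\sqrt{r/n}$. Given all the subspaces, the data carry at most $r$ nats about $v$, which still ranges over a sphere of dimension of order $\sqrt d$. Appendix A.4 gives the full proof. ∎

**Corollary 3.3.** *For large $d$, $\kappa(\mathcal S_d)\asymp\sqrt{\log d}$.*

*Proof.* For the lower bound, take $\sigma=c/\sqrt{\log n}$ in Theorem 3.2 and let $n\to\infty$. For the upper bound, apply Lemma 2.2 to $X_i/2$ with $t=\log(8d)$. The matrix $G=\sum_ig_i(X_i-\overline X_n)$ satisfies $4Q=\|\mathbb E_gG^2\|\le\mathbb E_g\|G\|^2\lesssim(n\widehat G_n)^2$, by the equivalence of Gaussian moments. ∎

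The loss is not caused by ignorance of the noise model. In the proof, every conditional noise law consists of two truncated GOE blocks, on $W$ and $W^\perp$, each of dimension at least $c\sqrt d$. Suppose the noise terms were instead independent, with any choice of such subspaces.

Bandeira et al. (2023) bound the expected norm of a centered Gaussian matrix $G$ by $2s+C\sqrt{sw}\,(\log d)^{3/4}$, where $s^2=\|\mathbb EG^2\|$ and $w^2=\|\operatorname{Cov}G\|$. For the untruncated sum, $s^2\lesssim n\sigma^2$ and $w^2\lesssim n\sigma^2/\sqrt d$. Symmetric truncation only lowers the expected norm. So within one known family of noise laws, independence permits error $O(\sigma/\sqrt n)$, while martingale dependence forces order $\sigma\sqrt{\log d/n}$.

## 4 Second Result: The Maximum Norm and General Norms

For observations in $\mathbb R^N$, let $\widehat\sigma_n^2=\max_a n^{-1}\sum_i(X_{i,a}-\overline X_{n,a})^2$. In the maximum norm, $\widehat\sigma_n/\sqrt n\le\sqrt{\pi/2}\,\widehat G_n$.

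**Theorem 4.1** (EB inequality with the optimal price). *Let $N\ge16$ and $\alpha\in(0,1)$. For every martingale-dependent sequence in $[-1,1]^N$, the polytope $P$ constructed below satisfies $\mathbb P(\mu\in P)\ge1-\alpha$. For every data set,*

$$\operatorname{diam}_\infty P\lesssim(\log\log N)\,\widehat G_n+\widehat\sigma_n\sqrt{\frac{\log(1/\alpha)}n}+\frac{\log(N/\alpha)}n.\tag{4}$$

The construction uses each block of data to choose a few linear functionals, which later blocks estimate.

**Parameters.** Let $H_*=C_0\log\log N+\log(1/\alpha)$, with $C_0$ a large universal constant. Let $r$ be the least positive integer with $2^rH_*\ge2\log N$, and put $H_l=2^{r-l}H_*$. Then $r\le2\log\log N$ and $H_0\lesssim\log(N/\alpha)$.

If $n<12r$, output the cube. Otherwise split time into $r+2$ consecutive blocks. Block $b\le r+1$ has length $m_b=\lceil n/(16r)+n/(8b^2)\rceil$, which leaves $m_{r+2}\ge n/2$. Writing $\overline X^{(b)}$ for the block average, set

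$$\rho_b(f)^2=\sum_{i\in\text{block }b}\langle f,X_i-\overline X^{(b)}\rangle^2.$$

**Lists.** We maintain lists $T_0\supseteq\dots\supseteq T_r$ of probability vectors. Each entry $u$ carries a number $\mathrm{cr}(u)\ge0$, its *credit*. Initially $T_0$ holds the basis vectors $e_a$ with credit $0$, and the other lists are empty. We set $T_{-1}=T_0$ and $T_{r+1}=\varnothing$.

**Constraints.** After block $b\le r+1$, consider every $0\le l\le r$ and every $f=u-u'$ with $u,u'\in T_l$. Apply Lemma 2.2 with $t=3H_l$ to the scalars $\langle f,X_i\rangle/4$ in this block, and rescale to get an estimate $\widehat f$ of $\langle f,\mu\rangle$. Impose on $y\in[-1,1]^N$ the constraint

$$|\langle f,y\rangle-\widehat f\,|\le1000\,\big(\sqrt{H_l}\,\rho_b(f)+H_l\big)/m_b.\tag{5}$$

After block $r+2$, do the same for $l=r$ and all $f\in T_r$.

Let $P_b$ be the polytope defined by the first $b$ blocks, and let $P=P_{r+2}$. If some $P_b$ is empty, stop and output $P=\varnothing$. Define

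$$\omega_b(u,u')=\max_{y,y'\in P_b}\langle u-u',y-y'\rangle.$$

**Updating the lists.** Once $P_b$ is known, for $b\le r+1$, do the following for each $l=1,\dots,r$. Put

$$\delta_l(u,u')=10^5\,(r/n)\sqrt{H_l}\,\rho_b(u-u'),\qquad k_l=\lceil e^{H_l/4}\rceil.$$

Let $R_l$ be the $\delta_l$-diameter of the probability simplex, and let $S_l=\{2^{-h}R_l:h=0,\dots,\lfloor H_l\rfloor\}$. For every $s\in S_l$, run the covering step below on each of these sets:

- the whole list $A=T_{l-2}$, or $A=T_0$ if $b=1$;
- for every $v\in T_{l+1}$, the neighborhood $A=\{u\in T_{l-2}:\omega_b(u,v)\le1100s\}$.

*Covering step.* Up to $k_l$ times, select as a center an uncovered entry of $A$ with the largest credit. It covers all uncovered entries at $\delta_l$-distance at most $s$. Add the centers to $T_0,\dots,T_l$. If an entry remains uncovered, also add the average of the $k_l$ centers, with credit $5000s$ plus the smallest credit among them.

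All covering steps after block $b$ read the lists as they stood before that block.

*Proof sketch.* The lists are predictable and $|T_l|\le e^{H_l}$, so coverage follows from a union bound. To bound the diameter, we move from $e_a\in T_0$ to an entry of $T_r$. Each move is either short, or goes to an average whose added credit pays for it. Credits earned in different blocks correspond to independent Gaussian multipliers, so their total is $O(r\widehat G_n)$. Appendix A.5 gives the full proof. ∎

The construction uses only covering steps and linear programs, of total size polynomial in $n$, $N$ and $1/\alpha$. It never evaluates $\widehat G_n$.

**Corollary 4.2** (Every norm). *Consider martingale-dependent observations in the unit ball of a $D$-dimensional normed space. Let $\widehat\sigma_n^2$ be the largest sample variance of a linear functional of norm one. There is a $(1-\alpha)$-confidence set for $\mu$ whose diameter is*

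$$\lesssim\log(2D)\,\widehat G_n+\widehat\sigma_n\sqrt{\frac{\log(1/\alpha)}n}+\frac{D+\log(1/\alpha)}n.$$

*There is also a confidence sequence satisfying this bound with $\log(1/\alpha)+\log\log(3n)$ in place of $\log(1/\alpha)$.*

*Proof.* A $1/2$-net of the dual unit sphere gives a linear map $\Phi$ into $\mathbb R^N$, with $N=\max(16,5^D)$, such that $\|x\|/2\le\|\Phi x\|_\infty\le\|x\|$. Apply Theorem 4.1 to $\Phi X_i$ and take $\Phi^{-1}(P)$.

For the confidence sequence, at times $2^k\le n<2^{k+1}$ use the first $2^k$ observations and level $\alpha/((k+1)(k+2))$. The bound follows because $n\widehat G_n$ and $n\widehat\sigma_n^2$ are nondecreasing. ∎

The first term of (4) cannot be improved. The following theorem is proved in Appendix A.6.

**Theorem 4.3.** *Let $N\ge C$, and let $n$ be sufficiently large in terms of $N$. For every estimator $\widehat\mu$, there is a martingale-dependent sequence in $[-1,1]^N$ such that, with probability at least $1/2$,*

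$$\|\widehat\mu-\mu\|_\infty\ge c\,(\log\log N)\,\widehat G_n+n^{-2/3}/4.$$

Taking any point of $P$ as the estimator, Theorems 4.1 and 4.3 give $\kappa(\ell_\infty^N)\asymp\log\log N$. Appendix B shows that the term $\log N/n$ in (4) is necessary as well.

## 5 Comparisons

### 5.1 Matrix Inequalities

Theorem 3.2 satisfies the assumptions of Wang and Ramdas (2025, Corollary 4.3) after the map $X\mapsto(X+I)/2$. Their logarithm was already known to be necessary for independent diagonal noise. Under martingale dependence, it is necessary for highly noncommutative noise too.

Martinez-Taboada and Ramdas (2026) replace $d$ by the intrinsic dimension $\operatorname{tr}V/\|V\|$ for independent operators. In our example that dimension equals $d$. Tropp (2026) compares a matrix martingale with a fixed Gaussian reference model. Our covariances are chosen adaptively, and Theorem 3.2 rules out a logarithm-free bound for them by any method.

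### 5.2 Martingale Sums and Other Estimators

The martingale EB inequality of Martinez-Taboada and Ramdas (2024) requires a smooth norm. Uniform bounds on martingale sums involve sequential complexities (Rakhlin and Sridharan, 2017; Block et al., 2021). Replacing these by classical empirical averages requires decoupling properties of the norm (Foster et al., 2017).

Corollary 4.2 needs none of these conditions, because it does not bound the martingale sum. It does rely on the conditional mean being constant. The table compares the orders of the factor needed in (2).

| Norm | Sample mean | Best estimator |
|---|---|---|
| Spectral norm on $\mathcal S_d$ | at least $\sqrt{\log d}$ | $\sqrt{\log d}$ |
| Maximum norm on $\mathbb R^N$ | at least $\sqrt{\log N}$ | $\log\log N$ |
| Worst norm in dimension $D$ | at least $D^{1/6}$ | between $\sqrt{\log D}$ and $\log D$ |

Our construction borrows three ideas. Intersecting one-dimensional confidence intervals appears in Lugosi and Mendelson (2019). Bartl and Mendelson (2025) chain scalar mean estimators for i.i.d. data, given prior knowledge of the covariance metric. Greedy covering combined with Sudakov's inequality comes from the proof of the majorizing measure theorem (Talagrand, 2014). The new difficulty here is that the metric is unknown and can react to each net we choose.

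Finally, Brandão et al. (2020) show that adaptivity does not worsen the error exponents for testing two convex hypotheses. Our lower bounds show that adaptivity does have a cost in high-dimensional estimation.

**Example 5.1** (Adaptive policy evaluation). Suppose contexts and bounded potential rewards are i.i.d., while actions follow known propensities that depend on the past and are bounded below. The importance-weighted rewards of $N$ target policies are then martingale-dependent. Theorem 4.1 gives simultaneous intervals for their values. At a fixed confidence level, the first-order width is within $O(\log\log N)$ of the bootstrap radius, whatever algorithm collected the data.

## 6 Summary

Martingale dependence costs a factor $\Theta(\sqrt{\log d})$ in the spectral norm and $\Theta(\log\log N)$ in the maximum norm. Both lower bounds apply to all estimators. In any $D$-dimensional norm, a fully empirical confidence sequence pays at most $O(\log D)$.

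We have not determined the worst price over all $D$-dimensional norms, which lies between $\sqrt{\log D}$ and $\log D$. Our constants are far too large for practical use, and Corollary 4.2 takes time exponential in $D$.

## References

- A. Bandeira, M. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- D. Bartl and S. Mendelson (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- A. Block, Y. Dagan and A. Rakhlin (2021). Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729.
- T. Brailovskaya and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.
- F. Brandão, A. Harrow, J. Lee and Y. Peres (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory* 66.
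- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- D. Foster, A. Rakhlin and K. Sridharan (2017). ZigZag: A new approach to adaptive online learning. arXiv:1704.04010.
- E. Grinberg and G. Zhang (1999). Convolutions, transforms, and convex bodies. *Proc. London Math. Soc.* 78.
- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
- G. Lugosi and S. Mendelson (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* 175.
- D. Martinez-Taboada and A. Ramdas (2024). Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060.
- D. Martinez-Taboada and A. Ramdas (2026). Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.
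- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- A. Perry, A. Wein, A. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46.
- A. Rakhlin and K. Sridharan (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- M. Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- J. Tropp (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
- H. Wang and A. Ramdas (2025). Sharp matrix empirical Bernstein inequalities. *NeurIPS*.
- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

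## Appendix A: Additional Proofs

### A.1 Technical Lemmas

**Lemma A.1.** *Let $Z_1,\dots,Z_k$, with $k\ge4$, be centered, jointly Gaussian and $s$-separated in $L^2$. For real numbers $x_j$ with average $\bar x$,*

$$\mathbb E\max_j(x_j+Z_j)\ge\bar x+cs\sqrt{\log k}.$$

*Proof.* Put $h=\max_jx_j-\bar x$. The left side is at least $\bar x+h$. By Markov's inequality, at least $k/2$ indices satisfy $x_j\ge\bar x-h$. Applying (F1) to these shows that the left side is also at least $\bar x-h+cs\sqrt{\log(k/2)}$. Average the two bounds. ∎

**Lemma A.2.** *Split $n\ge r^3$ times into $r$ consecutive phases whose lengths $m_l$ differ by at most one. In phase $l$, let $X_i=\mu+A_l\zeta_i$, where the $\zeta_i$ are i.i.d. centered Gaussian vectors independent of $\mu$. Suppose the linear map $A_l$ depends only on $\mu$, the earlier phase averages of $\zeta$, and independent randomness. Then, with fresh copies $\zeta_l'$,*

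$$\mathbb E\widehat G_n\lesssim\frac{R}{\sqrt{nr}},\qquad R=\mathbb E\Big\|\sum_{l=1}^rA_l\zeta_l'\Big\|.$$

*Proof.* Use (3) with $x=\mu$, and write $\zeta_i=(\zeta_i-\bar\zeta_l)+\bar\zeta_l$ in phase $l$.

The residuals $\zeta_i-\bar\zeta_l$ are independent of all the maps. Let $g^{(l)}$ be the vector of multipliers in phase $l$. Given $g$, the phase sums $\sum_ig_i(\zeta_i-\bar\zeta_l)$ are independent Gaussian vectors with covariances at most $|g^{(l)}|^2\operatorname{Cov}\zeta$. Their contribution to $n\mathbb E\widehat G_n$ is therefore at most $R\,\mathbb E\max_l|g^{(l)}|\lesssim R\sqrt{n/r}$.

Each $\bar\zeta_l$ is independent of $A_l$, so it contributes at most $\mathbb E\|A_l\zeta_l'\|\le R$. These contributions total at most $rR\le R\sqrt{n/r}$. ∎

### A.2 Proof of Lemma 2.2

If $m=1$, take $\widehat M=Y_1$. Otherwise let $h=\lfloor\log_2m\rfloor$, and for $0\le j\le h$ put

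$$n_j=\lfloor m/2^j\rfloor,\qquad q_j=t+\Big\|\sum_{i\le n_j}(Y_i-\overline Y_{n_j})^2\Big\|.$$

The matrix $\sum_{i\le k}(Y_i-\overline Y_k)^2$ increases by $\frac{k-1}k(Y_k-\overline Y_{k-1})^2$ at time $k$. Hence $q_j\le q_{j-1}$. Moreover, the interval $I_j=(n_j,n_{j-1}]$ satisfies

$$\Big\|\sum_{i\in I_j}(Y_i-\overline Y_{i-1})^2\Big\|\le2q_{j-1},\qquad|I_j|\ge m/2^{j+1}.$$

Apply Lemma 2.1 to each $I_j$, with $\gamma=\frac12\sqrt{t/q_j}$ and $s=t+j$. With probability at least $1-2de^{-t}$, for all $1\le j\le h$,

$$\|\overline Y_{I_j}-M\|\le\frac{(j+\frac32)\,2^{j+2}\sqrt t\,q_{j-1}}{m\sqrt{q_j}}\le\frac{5\cdot4^j\sqrt t\,q_{j-1}}{m\sqrt{q_j}}.$$

Choose the first $j\ge1$ with $q_j\ge16^{-j}q_0$. It exists because $q_h=t$ and $q_0\le(m+1)t\le16^ht$. For this $j$ we have $q_{j-1}\le16^{1-j}q_0$, so the bound is at most $80\sqrt{tq_0}/m$. Take $\widehat M=\overline Y_{I_j}$ and recall that $q_0=Q+t$. ∎

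### A.3 Proof of Lemma 3.1

Put $A=(\beta+\frac1{2\beta})I-Y$ if $\|Y\|\le4$, and $A=I$ otherwise. This matrix is positive definite. With $k=p/2$, define

$$W=\operatorname{span}(v,\xi_2,\dots,\xi_k),\qquad\xi_j\text{ i.i.d. }N(0,A^{-1}).$$

The rule is equivariant, so the law of $v$ given $W$ is the uniform law $\lambda$ on the unit sphere of $W$. Let $\nu$ be the law of $v$ given $(Y,W)$. We must bound $\mathbb E\,\mathrm{KL}(\nu\|\lambda)$.

**The conditional density.** Fix $Y$, and suppose for a moment that $v$ were the direction of a further $N(0,A^{-1})$ vector $\xi_1$. Its density on the sphere would be proportional to $(v^{\mathsf T}Av)^{-p/2}$.

The vectors $A^{1/2}\xi_j$ are standard Gaussian, so the direction of the first is uniform within their span. Given $W$, the vector $v$ would thus be distributed as the direction of a Gaussian vector on $W$ with quadratic form $A$. Its density would be proportional to $(v^{\mathsf T}Av)^{-k/2}$.

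The actual density of $v$ given $Y$ is proportional to $\exp(p\beta v^{\mathsf T}Yv/2)$, and the rule producing $W$ is the same. Therefore

$$\frac{d\nu}{d\lambda}(v)\propto\exp(p\beta\,v^{\mathsf T}Yv/2)\,(v^{\mathsf T}Av)^{p/4}.$$

**The case $\|Y\|\le4$.** Put $z(v)=v^{\mathsf T}Yv-\beta$. The density is proportional to $e^{-\phi}$, where

$$\phi=\tfrac p4\big(-\log(1-2\beta z)-2\beta z\big).$$

Since $|2\beta z|\le1/2$, we have $0\le\phi\le p\beta^2z^2$. By Jensen's inequality,

$$K:=\mathrm{KL}(\nu\|\lambda)=-\mathbb E_\nu\phi-\log\mathbb E_\lambda e^{-\phi}\le p\beta^2\,\mathbb E_\lambda z^2.$$

The function $z$ is $8$-Lipschitz on the sphere, and $k-2\ge p/4$. So (F4) gives

$$\mathbb E_\lambda z^2\le2\,\mathbb E_\nu z^2+1024K/p.$$

As $1024\beta^2<1/2$, it follows that $K\le4p\beta^2\,\mathbb E_\nu z^2$. At the true $v$, the variable $z$ has law $N(0,2/p)$. This case therefore contributes at most $8\beta^2$ to $\mathbb EK$.

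**The case $\|Y\|>4$.** Here $K$ is at most the oscillation of the log-density, which is at most $p\beta\|Y\|$. By (F2), the contribution to $\mathbb EK$ is at most $1/2$ for large $p$. ∎

### A.4 Proof of Theorem 3.2

**Construction.** Choose $r$ with $d/8<4^r\le d/2$, and put $p_l=4^r/2^l$. Split time into $r$ phases as in Lemma A.2. Let

$$\theta=\frac{\sigma}{100}\sqrt{r/n},\qquad\tau=3+2\sqrt{(\log n)/p_r}.$$

For a GOE matrix $Z$ of dimension $p\ge p_r$, put $\widetilde Z=Z\mathbf 1\{\|Z\|\le\tau\sqrt p\}$. By orthogonal invariance, $\mathbb E\widetilde Z^2=a_p^{-2}I$ for some $a_p>0$. By (F2), $1/\sqrt2\le a_p\sqrt p\le\sqrt2$.

Fix a subspace $W_0$ of dimension $p_0$, and draw $v$ uniformly from its unit sphere. In phase $l$, with $p=p_{l-1}$, observe

$$X_i=\theta vv^{\mathsf T}+\sigma a_p\widetilde Z_i+\sigma a_{d-p}\widetilde Z_i',$$

where $Z_i$ and $Z_i'$ are fresh GOE matrices on $W_{l-1}$ and $W_{l-1}^\perp$.

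Let $Y_l$ be the phase average, restricted to $W_{l-1}$ and multiplied by $\sqrt{m_l}/(\sigma a_p\sqrt p)$. Obtain $W_l\subset W_{l-1}$ from $(v,Y_l)$ by the rule of Lemma 3.1, with

$$\beta_l=\frac{\theta\sqrt{m_l}}{\sigma a_p\sqrt p}\le\frac1{50}.$$

For each fixed $v$, the sequence has conditional mean $\theta vv^{\mathsf T}$ and conditional variance $\sigma^2I$. The assumption on $\sigma$ gives $\|X_i\|\le\theta+\sqrt2\,\sigma\tau\le1$.

By (F2), some truncation occurs with probability at most $4e^{-p_r/4}\le0.1$. We may therefore analyze the coupled process without truncation, in which $Y_l=\beta_lvv^{\mathsf T}+Z/\sqrt p$ exactly.

**The error.** Write $\mathbf W=(W_0,\dots,W_r)$. By equivariance, $v$ is uniform on the unit sphere of $W_l$ given $W_0,\dots,W_l$.

Given $(v,\mathbf W)$, the $Y_l$ are independent, and the law of $Y_l$ depends only on $(v,W_{l-1},W_l)$. Define $\mathbb Q$ by keeping the law of $(v,\mathbf W)$ and drawing the $Y_l$ independently from their laws given $(W_{l-1},W_l)$ alone. Lemma 3.1 gives

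$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{l=1}^rI(v;Y_l\mid W_{l-1},W_l)\le r.$$

The observations can be generated from $(\mathbf W,Y_1,\dots,Y_r)$ without knowing $v$, by adding the within-phase residuals and the noise on the complements. So $\widehat M$ is a randomized function of these variables. Under $\mathbb Q$, conditionally on them, $v$ is uniform on the unit sphere of $W_r$.

Let $S=\{\|\widehat M-\theta vv^{\mathsf T}\|<\theta/4\}$. Any two unit vectors satisfying this inequality have squared inner product above $3/4$. The spherical cap bound gives $\mathbb Q(S)\le2e^{-3p_r/8}\le e^{-p_r/4}$. By Fano's inequality,

$$\mathbb P(S)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(S))}\le\frac{4(r+1)}{2^r}\le0.1.$$

**The bootstrap radius.** Given $\mathbf W$, choose an orthonormal basis adapted to the nested subspaces. In this basis, the sum of one fresh noise matrix per phase has independent Gaussian entries, up to symmetry. The variances in each row total $O(\sigma^2r)$, and each is $O(\sigma^2r/p_r)$.

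By (F3), this sum has expected norm $O(\sigma\sqrt r)$. Lemma A.2 and Markov's inequality give $\widehat G_n\le C\sigma/\sqrt n$ with probability at least $0.9$.

Both conclusions thus hold for the truncated process with probability at least $0.7$, averaged over $v$. Fix a value of $v$ for which this probability is at least $1/2$. ∎

### A.5 Proof of Theorem 4.1

If $n<12r$, the last term of (4) exceeds a positive constant and there is nothing to prove. Assume $n\ge12r$, and put

$$\Lambda=r\widehat G_n,\qquad\varepsilon_{b,l}=10^5H_l/m_b.$$

**Step 1: coverage.** We show by induction over blocks that $|T_l|\le e^{H_l}$. The covering steps at level $l\ge1$ add at most

$$(r+1)(H_l+1)(e^{H_l/2}+1)(k_l+1)$$

entries in total. For large $C_0$, the sum of these numbers over the levels $l,\dots,r$ is at most $e^{H_l}$. Also $|T_0|\le N+e^{H_1}\le e^{H_0}$.

The lists used in (5) are determined before block $b$. By Lemma 2.2, applied conditionally, $\mu$ violates some constraint with probability at most

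$$(r+2)\sum_{l=0}^r2e^{2H_l}e^{-3H_l}\le4(r+2)e^{-H_*}\le\alpha.$$

The rest of the proof is deterministic, and we assume $P\ne\varnothing$. For entries $u,u'$ that belong to $T_{l-2}$ before block $b\le r+1$, (5) gives

$$\omega_b(u,u')\le\delta_l(u,u')+\varepsilon_{b,l}.\tag{6}$$

**Step 2: credits are $O(\Lambda)$.** Let

$$G_b=\sum_{i\in\text{block }b}g_i(X_i-\overline X^{(b)}),\qquad F_b(x)=\mathbb E_g\max_a(x+G_1+\dots+G_b)_a.$$

We claim that every entry $u$ present after block $b$ satisfies

$$F_b(x)\ge\langle u,x\rangle+c_0(n/r)\,\mathrm{cr}(u)\quad\text{for all }x\in\mathbb R^N.\tag{7}$$

This holds for $b=0$. It persists for old entries because $F_b\ge F_{b-1}$.

Let $w$ be a new average of centers $u_1,\dots,u_{k_l}$ at scale $s$. By the induction hypothesis,

$$F_b(x)=\mathbb E_gF_{b-1}(x+G_b)\ge\mathbb E_g\max_j\langle u_j,x+G_b\rangle+c_0(n/r)\min_j\mathrm{cr}(u_j).$$

The centers are $sn/(10^5r\sqrt{H_l})$-separated in $\rho_b$, and $\log k_l\ge H_l/4$. By Lemma A.1, the expected maximum is at least $\langle w,x\rangle+csn/r$. This proves (7) with $c_0=c/5000$.

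The within-block scatters sum to at most the total scatter, so $F_b(0)\le n\widehat G_n$. Hence, for a universal $C_1$,

$$\mathrm{cr}(u)\le C_1\Lambda\quad\text{for every entry }u.\tag{8}$$

In particular, a covering step at a scale $s>C_1\Lambda$ leaves nothing uncovered. The same is true at scale $s=R_l$. We also have $R_l\lesssim\sqrt{H_l}\,\Lambda$ and $H_l\ge r$, so

$$\min S_l\lesssim\Lambda/r.\tag{9}$$

**Step 3: ladders.** Fix $y,y'\in P$ and a coordinate $a$. Define

$$\varphi(u)=\langle u,y-y'\rangle+\mathrm{cr}(u),\qquad\chi_b(u,v)=\omega_b(u,v)+(\mathrm{cr}(u)-\mathrm{cr}(v))_+.$$

The function $\chi_b$ obeys the triangle inequality and is nonincreasing in $b$. Moreover,

$$\varphi(v)\ge\varphi(u)-\omega_b(u,v)+\mathrm{cr}(v)-\mathrm{cr}(u).\tag{10}$$

A *ladder* after block $b$, of level $i$ and scale $\eta\ge0$, is a sequence $v_j\in T_{i+j}$, $0\le j\le r-i$, such that

$$\chi_b(v_0,v_j)\le8^j\eta.$$

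Its *value* is $\varphi(v_0)-\eta$.

We first build a ladder after block $1$. At each level $l\ge1$, take the largest $s\in S_l$ not exceeding $C\Lambda$. For large $C$, Step 2 shows that this scale exists and covers all of $T_0$. Let $v_l$ be the center covering $v_0=e_a$.

These centers have credit zero, and (5) gives $\omega_1(e_a,v_l)\le2^{l/2}C\Lambda+\varepsilon_{1,0}$. So there is a ladder of level $0$ with value at least

$$y_a-y_a'-C(\Lambda+H_0/n).$$

**Step 4: each block raises the level.** Suppose that after block $b-1$ we have a ladder of level $i<r$. Increase its scale by

$$C\big(\varepsilon_{b,i+1}+\Lambda/r+8^{i-r}\Lambda\big),\tag{11}$$

and call the result $\eta$. We construct a ladder after block $b$ with level above $i$ and value at least $\varphi(v_0)-\eta$. We drop the subscript $b$ from $\omega$ and $\chi$.

For $0\le j<r-i$, put

$$l=i+1+j,\qquad s_j=8^{j-1}\eta,\qquad x_j=v_{\max(j-1,0)}.$$

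Then $x_j\in T_{l-2}$ and $\chi(v_0,x_j)\le s_j$. By (9) and (11), we have $s_j\ge\varepsilon_{b,l}$ and $s_j\ge\min S_l$. When $l=r$, we also have $s_j\ge2C_1\Lambda$.

Let $s$ be the largest element of $S_l$ not exceeding $s_j$. We select one covering step at level $l$ and scale $s$.

- If $l=r$ or $s=R_l$, select the step on the whole list. By Step 2, it covers $x_j$.
- Otherwise $s>s_j/2$, and we select the step on the neighborhood of $v_{j+2}\in T_{l+1}$. This neighborhood contains $x_j$, because $\omega(x_j,v_{j+2})\le513s_j\le1100s$.

*Case 1: every $x_j$ is covered.* Let $z_j\in T_{i+1+j}$ be the center covering $x_j$. The greedy order gives $\mathrm{cr}(z_j)\ge\mathrm{cr}(x_j)$, and (6) gives $\omega(x_j,z_j)\le2s_j$. Hence $\chi(v_0,z_j)\le3s_j$.

Put $\gamma=\mathrm{cr}(z_0)-\mathrm{cr}(v_0)\ge0$. For $j\ge1$,

$$\chi(z_0,z_j)\le2s_0+\gamma+3s_j\le4s_j+\gamma.$$

So $(z_j)$ is a ladder of level $i+1$ and scale $\eta/2+\gamma/8$. By (10), its value is at least

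$$\varphi(v_0)-\eta/4+\gamma-\eta/2-\gamma/8\ge\varphi(v_0)-\eta.$$

*Case 2: some $x_j$ is not covered.* The selected step then adds an average $w\in T_l$. Every center has credit at least $\mathrm{cr}(x_j)$, so

$$\gamma:=\mathrm{cr}(w)-\mathrm{cr}(v_0)\ge5000s-s_j\ge2400s_j.$$

Since $\omega$ is induced by a seminorm, $\omega(w,v_{j+2})\le1100s$. Thus $\omega(w,v_0)\le1700s_j$. For $h\ge1$,

$$\chi(w,v_{j+1+h})\le1700s_j+\gamma+8^h\cdot64s_j.$$

So $(w,v_{j+2},\dots,v_{r-i})$ is a ladder of level $l$ and scale $277s_j+\gamma/8$. By (10), its value is at least

$$\varphi(v_0)-1977s_j+\tfrac78\gamma\ge\varphi(v_0).$$

**Step 5: conclusion.** We reach level $r$ by the end of block $r+1$. The levels $i$ used in Step 4 are distinct and satisfy $i\ge b-2$, so $\varepsilon_{b,i+1}\lesssim2^{-b}b^2H_0/n$. The increases (11) therefore total $O(\Lambda+H_0/n)$.

Consequently some $u\in T_r$ satisfies

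$$y_a-y_a'\le\langle u,y-y'\rangle+\mathrm{cr}(u)+C(\Lambda+H_0/n).$$

The credit is bounded by (8). Since $\rho_{r+2}(u)\le\sqrt n\,\widehat\sigma_n$, the last block gives

$$\langle u,y-y'\rangle\lesssim\widehat\sigma_n\sqrt{H_*/n}+H_*/n.$$

Inserting the values of $r$, $H_*$ and $H_0$, and using $\widehat\sigma_n/\sqrt n\lesssim\widehat G_n$, proves (4). ∎

### A.6 Proof of Theorem 4.3

**Construction.** Let $r$ be the largest integer with $N_0:=2^{16^{r+1}}\le N$, so that $r\asymp\log\log N$. Put $N_l=N_{l-1}^{1/16}$, so that $N_r=2^{16}$.

Draw $J$ uniformly from the list $L_0=(1,\dots,N_0)$, and set $\mu=\theta e_J$ with $\theta=n^{-2/3}$. Split time into $r$ phases as in Lemma A.2. In phase $l$, add independent $N(0,s_l^2)$ noise to the coordinates appearing in $L_{l-1}$, where

$$s_l^2=8m_l\theta^2/\log N_{l-1}.$$

Add no noise to the other coordinates.

After phase $l$, let $\pi_l$ be the law of $J$ given the phase averages and lists so far. Draw $N_l-1$ independent samples from $\pi_l$, and insert $J$ among them at a uniformly random position. This sequence is $L_l$.

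Given the earlier information, the entries of $L_l$ are i.i.d. from $\pi_l$ and independent of the inserted position. Once $L_l$ is revealed, $J$ is therefore the entry at a uniformly random position.

**The error.** Let $p_l^-$ and $p_l$ be the best probabilities of guessing $J$ just before and just after $L_l$ is revealed. Within-phase residuals carry no further information. We show by induction that $p_l\le N_l^{-1/4}$, which is clear for $l=0$.

If the signal were removed from phase $l$, any guess would succeed with probability at most $p_{l-1}$. Under that null law, the likelihood ratio has second moment $\exp(m_l\theta^2/s_l^2)=N_{l-1}^{1/8}$. By Cauchy–Schwarz,

$$p_l^-\le\big(N_{l-1}^{1/8}\,p_{l-1}\big)^{1/2}\le1/N_l.$$

Next, $p_l^2$ is at most the probability that two independent uniform positions of $L_l$ hold the same entry. Hence

$$p_l^2\le\frac1{N_l}+\mathbb E\sum_a\pi_l(a)^2\le\frac1{N_l}+p_l^-\le\frac2{N_l}\le N_l^{-1/2}.$$

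This completes the induction, and $p_r\le1/16$. An error below $\theta/2$ would identify $J$. So the error is at least $\theta/2$ with probability at least $15/16$.

**The bootstrap radius.** Let $m=\lceil n/r\rceil$, and sum one fresh noise vector per phase. Consider a coordinate whose last appearance among $L_0,\dots,L_{r-1}$ is in $L_{l-1}$. The lists are nested as sets, so its variance is

$$\sum_{j\le l}s_j^2\le9m\theta^2/\log N_{l-1}.$$

There are at most $N_{l-1}$ such coordinates. The maximum norm of the sum thus exceeds $x\theta\sqrt m$ with probability at most $2\sum_lN_{l-1}^{1-x^2/18}$. Its expectation is $O(\theta\sqrt m)$.

By Lemma A.2 and Markov's inequality, $\widehat G_n\le C\theta/r$ with probability at least $0.9$.

**Boundedness.** Replace each noise vector by zero when its norm exceeds $1/2$, keeping the same rules for forming the lists. By symmetry, this preserves the conditional mean. Since $s_l\lesssim n^{-1/6}$, the probability of any replacement tends to zero as $n\to\infty$.

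For some fixed $J$, the error is then at least $\theta/2\ge cr\widehat G_n+\theta/4$ with probability at least $1/2$. ∎

## Appendix B: Additional Lower Bounds

Both examples adapt the binary-search constructions that are standard in online learning.

**Proposition B.1.** *If $\widehat\mu_n$ is the sample mean, then (2) requires $\kappa\gtrsim\sqrt{\log N}$ in $\ell_\infty^N$. It requires $\kappa\gtrsim D^{1/6}$ in some normed space of dimension at most $D$.*

*Proof.* Let $N=2^k$ with $k\ge16$, and index coordinates by $a\in\{\pm1\}^k$. For a sign string $s$ of length $l-1<k$, put $h_s(a)=a_l\mathbf 1\{a\text{ extends }s\}$.

Use $k$ phases of length $m$. In phase $l$, observe $X_i=\epsilon_ih_s$, where the $\epsilon_i$ are independent random signs. The string $s$ records the signs of the earlier phase sums $S_j=\sum_{i\in\text{phase }j}\epsilon_i$, with ties broken arbitrarily.

The conditional mean is zero, and one coordinate of $\sum_iX_i$ equals $\sum_l|S_l|$. By Chebyshev's inequality, this is at least $c\sqrt{kn}$ with probability at least $1/2$.

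Each coordinate of $\sum_ig_iX_i$ is a partial sum of one sequence of $k$ independent $N(0,m)$ variables, possibly with its last term negated. The maximal inequality and (3) give $n\widehat G_n\lesssim\sqrt n$. Letting $m\to\infty$ proves the first claim.

For the second claim, write $h_s(a)=\langle f_a,e_s\rangle$, where $|f_a|^2=k$. The Johnson–Lindenstrauss lemma gives a linear map $\Phi$ into dimension $O(k^3)$ that changes each of these inner products by at most $k^{-1/2}$.

Observe $\epsilon_i\Phi e_s/2$ in the seminorm $\max_a|\langle\Phi f_a,\cdot\rangle|$, taken modulo its kernel. The lower bound on the sum changes by a constant factor. The bound on $n\widehat G_n$ increases by at most $k^{-1/2}k\sqrt m=\sqrt n$. So the ratio is still of order $\sqrt k$. ∎

**Proposition B.2.** *For large $N$, if some estimators satisfy (2) in $\ell_\infty^N$ with $\kappa\le c\sqrt{\log N}$, then $B\gtrsim\log N$.*

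*Proof.* Let $k=\log_2N$, $n\ge k$ and $p=k/(8n)$. Draw $J$ uniformly, and start with all coordinates active.

With probability $1-p$, observe zero. Otherwise observe $+1$ at $J$, independent random signs at the other active coordinates, and zero elsewhere. Then deactivate the coordinates showing $-1$. The conditional mean is $pe_J$.

The number $K$ of nonzero observations is at most $k/2$ with probability at least $3/4$. Given $K$, any guess of $J$ succeeds with probability at most $2^K/N$. So, for some fixed $J$, with probability at least $1/2$ we have both $K\le k/2$ and an error of at least $k/(16n)$.

The partial-sum argument above gives $\widehat G_n\lesssim\sqrt K/n$. Hence (2) forces $k/16\le C\kappa\sqrt k+B$. ∎
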